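# DIMENSION AND SHAPE OF FIXED POINT SETS OF CONVEX-VALUED CONTRACTIONS AND NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

We ask which sets occur as fixed point sets of set-valued mappings with compact convex values. For a contraction on a Hilbert space, we prove that the dimension of the fixed point set is the supremum of the dimensions of the values at fixed points. We also characterize the one-dimensional sets that occur for contractions: they are the arcs which can be cut by a continuous family of uniformly transversal hyperplanes. In the plane, we characterize the fixed point sets of contractions whose values are smooth convex bodies. As an application, a simple polygon is the fixed point set of a convex-valued nonexpansive mapping if and only if each boundary point is the origin of a half-line meeting the polygon nowhere else.

**Keywords:** Set-valued contraction, Nonexpansive set-valued mapping, Fixed point set, Covering dimension, Visibility.

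**MSC2010:** 47H10, 47H04, 47H09, 54F45

## 1. Introduction

Let $H$ be a real Hilbert space and let $KC(H)$ be the family of its nonempty compact convex subsets, with the Hausdorff metric $\mathfrak h$. A mapping $T:H\to KC(H)$ is $k$-Lipschitz if
$$\mathfrak h(Tx,Ty)\le k\|x-y\|,\qquad (x,y\in H).$$
It is a contraction if this holds with $k<1$, and nonexpansive if it holds with $k=1$. We write $F(T)=\{x:x\in Tx\}$.

Eslamian and Nourouzi [1] treat minimization problems whose feasible sets are fixed point sets of set-valued mappings. They place their hypothesis on the nearest point mapping
$$P_Tx=\{y\in Tx:\|x-y\|=\operatorname{dist}(x,Tx)\}$$
rather than on $T$. They prove that $F(T)$ is closed and convex if $P_T$ is quasi-nonexpansive, and show by an example that $T$ itself need not then be quasi-nonexpansive. This suggests the opposite question. *If the metric hypothesis is placed on $T$ instead of $P_T$, which sets take the place of the convex sets?*

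For contractions, $F(T)$ is nonempty by Nadler's theorem [2]. Schirmer [3] studied its connectedness, and Ricceri [4] proved that it is an absolute retract. Its size was investigated by Saint Raymond [5]. Lower bounds for the dimension of fixed point sets, assuming that all values have large dimension, are given in [6, 7]. For nonexpansive mappings, several properties known for contractions fail in general, while some survive in finite dimension [8, 9]; see also [10]. These works establish properties of $F(T)$. We know of none that determines which nonconvex sets of a given class actually occur.

In this paper we first prove that, for a contraction,
$$\dim F(T)=\sup_{p\in F(T)}\dim Tp,$$
and that a finite-dimensional $F(T)$ cannot branch in codimension one. Hence Ricceri's theorem has no converse in any positive finite dimension, even up to homeomorphism. We then characterize the one-dimensional fixed point sets of contractions in every Hilbert space. In the plane we settle the question for contractions with smooth values, for simple polygons, and, up to an arbitrarily small enlargement, for all compact sets. In the last result convexity is replaced by connectedness together with the requirement that the complement be a union of half-lines. We do not obtain an exact description of all fixed point sets of dimension two or more.

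We now fix notation and recall the results that we use. The closed unit ball is $B$, and $B(x,r)=x+rB$. We write $\dim$ for covering dimension, with $\dim\emptyset=-1$, and $\dim_{\mathcal H}$ for Hausdorff dimension. The metric projection $P_Ku$ is jointly continuous in $(u,K)\in H\times KC(H)$. Taking $H$ as the domain is no restriction: if $T$ maps a closed convex set $C$ into its own subsets, then $T\circ P_C$ has the same fixed points and the same Lipschitz constant.

**Lemma 1.** ([2, 4]) *If $T:H\to KC(H)$ is a contraction, then $F(T)$ is a nonempty retract of $H$. In particular it is contractible and locally connected.*

**Lemma 2.** (Kirszbraun's theorem, [11]) *A $k$-Lipschitz mapping from a subset of $H$ into $H$ has a $k$-Lipschitz extension to $H$.*

**Lemma 3.** ([12]) *Let $X$ be a separable metric space and $n\ge0$.*

(i) *If $\dim X\le n$, every continuous mapping of a closed subset of $X$ into the $n$-sphere extends continuously to $X$.*

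(ii) *If $X$ is a countable union of compact sets of dimension at most $n$, then $\dim X\le n$.*

(iii) *A subset of $\mathbb R^{n+1}$ with empty interior has dimension at most $n$.*

(iv) $\dim X\le\dim_{\mathcal H}X$.

The next fact follows by expanding a square.

**Lemma 4.** *Let $V$ be an $M$-Lipschitz mapping from a subset of $H$ into $H$, with $\langle Vx-Vy,x-y\rangle\ge\mu\|x-y\|^2$ and $0<\mu\le M$. Then $I-\mu M^{-2}V$ is Lipschitz with constant $\sqrt{1-\mu^2/M^2}$.*

**Definition 1.1.** A unit vector $e$ is a *normal* of $T$ at $x$ if $\langle y-x,e\rangle\le0$ for every $y\in Tx$.

**Definition 1.2.** Let $F\subset\mathbb R^2$ be compact. A unit vector $e$ is an *exit* of $F$ at $p\in\partial F$ if there is $\delta\in(0,1)$ such that the half-line $x+\mathbb R_+u$ misses $F$ whenever
$$x\notin F,\qquad \|x-p\|<\delta,\qquad \|u-e\|<\delta.$$

## 2. Shape of the fixed point set

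In Lemmas 5 and 6, $T:H\to KC(H)$ is a contraction with constant $k$, and $F=F(T)$. The first lemma is a standard compactness argument.

**Lemma 5.** *There is a compact convex set $D\supset F$ with $Tx\subset D$ for all $x\in D$. In particular $F$ is compact.*

*Proof.* Put $R=(1-k)^{-1}\max_{y\in T0}\|y\|$. The ball $D_0=B(0,R)$ contains $F$ and $T(D_0)$. The sets $D_{n+1}=\overline{\operatorname{conv}}\,T(D_n)$ therefore decrease and contain $F$. If $D_n\subset E+rB$ with $E$ compact, then $D_{n+1}\subset\overline{\operatorname{conv}}\,T(E)+krB$, and $\overline{\operatorname{conv}}\,T(E)$ is compact. Hence $D=\bigcap_nD_n$ is totally bounded and has the required properties. □

For $p\in F$ put $L(p)=\operatorname{span}(Tp-p)$, and for finite $j$ put $F_j=\{p\in F:\dim Tp=j\}$.

**Lemma 6.** *The sets $\{p\in F:\dim Tp\ge j\}$ are open in $F$, and $p\mapsto P_{L(p)}$ is norm continuous on $F_j$. With $c=\sqrt{1-k^2}$ we have, for $p\in F_j$,*
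$$\|P_{L(p)}(q-p)\|\ge c\|q-p\|,\qquad(q\in F).\tag{2.1}$$
*Consequently each $p_0\in F_j$ has an open neighborhood $U$ such that $\pi=P_{L(p_0)}$ satisfies*
$$\|\pi(q-p)\|\ge\tfrac c2\|q-p\|,\qquad(p\in U\cap F_j,\ q\in F).\tag{2.2}$$

*Proof.* Let $p_0\in F$, and let $a_1,\dots,a_j\in Tp_0$ be such that the vectors $a_i-p_0$ are linearly independent. The vectors $P_{Tp}a_i-p\in L(p)$ depend continuously on $p\in F$. They are independent near $p_0$, and they form a basis of $L(p)$ there if $p\in F_j$. This proves the first two assertions. Since $q\in Tq$,
$$\operatorname{dist}(q-p,L(p))\le\operatorname{dist}(q,Tp)\le k\|q-p\|,$$
which gives (2.1). Continuity of $P_{L(p)}$ then gives (2.2). □

We come to the first main result. Its lower bound is a local form of the estimates in [6, 7].

**Theorem 2.1.** *Let $T:H\to KC(H)$ be a contraction and $F=F(T)$. Then*
$$\dim F=\dim_{\mathcal H}F=\sup_{p\in F}\dim Tp.\tag{2.3}$$
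*Suppose that this number $d$ is finite and positive. Let $\mathcal B$ be the closed set of points of $F$ having no neighborhood in $F$ that embeds topologically in $\mathbb R^d$. Then $\dim\mathcal B\le d-2$.*

*Proof.* Let $d$ be the supremum in (2.3). By (2.2), each $F_j$ is a countable union of sets bi-Lipschitz equivalent to subsets of $\mathbb R^j$. Hence $\dim F\le\dim_{\mathcal H}F\le d$, which is trivial if $d=\infty$.

Next let $p\in F$ and let $m$ be an integer with $1\le m\le\dim Tp$. We show that $\dim F\ge m$. Choose $a_1,\dots,a_m\in Tp$ with the vectors $a_i-p$ independent, and put
$$s(x)=P_{Tx}p,\qquad v_i(x)=P_{Tx}a_i-s(x).$$
These mappings are continuous, and
$$\|s(x)-p\|\le k\|x-p\|,\qquad\|v_i(x)\|\le\|a_i-p\|.$$
Take $r>0$ such that the $v_i(x)$ are independent for all $x\in E=D\cap B(p,r)$, with $D$ as in Lemma 5. Take $\eta\in(0,1]$ with $\eta\max_i\|a_i-p\|\le(1-k)r$, and set
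$$\Delta=\Big\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i\le\eta\Big\},\qquad\Phi(x,\lambda)=s(x)+\sum_i\lambda_iv_i(x).$$
Then $\Phi(x,\lambda)\in Tx$, and $\Phi$ maps $E\times\Delta$ into $E$. By independence of the $v_i(x)$, the compact set
$$\Sigma=\{(x,\lambda)\in E\times\Delta:\Phi(x,\lambda)=x\}$$
is embedded in $F$ by its first coordinate.

Suppose that $\dim F\le m-1$. By Lemma 3(i) there is a continuous $g:\Sigma\to\partial\Delta$ with $g(x,\lambda)=\lambda$ whenever $\lambda\in\partial\Delta$. Let $\sigma$ be a continuous self-mapping of the sphere $\partial\Delta$ without fixed points. Extend $\sigma\circ g$ to a continuous $G:E\times\Delta\to\Delta$. By Schauder's theorem $(\Phi,G)$ has a fixed point $(x,\lambda)$. It belongs to $\Sigma$, so $\lambda=\sigma(g(x,\lambda))\in\partial\Delta$. Thus $\lambda=\sigma(\lambda)$, a contradiction. This proves (2.3).

Now let $1\le d<\infty$. Since $F$ is not a singleton, (2.1) gives $F_0=\emptyset$. The set $F_d$ is open in $F$, so it misses $\mathcal B$ by (2.2). This settles the case $d=1$.

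Let $d\ge2$. Each $F_j$ is a difference of relatively open subsets of the compact set $F$. Therefore $\mathcal B$ is a countable union of compact sets $Y$, each contained in some $U\cap F_j$ as in (2.2), with $j\le d-1$. The corresponding projection $\pi$ embeds $Y$ in $L(p_0)\cong\mathbb R^j$. If $j\le d-2$, then $\dim Y\le d-2$.

If $j=d-1$, suppose that $\pi(Y)$ contains a nonempty open subset $O$ of $L(p_0)$. Every $q\in F\cap\pi^{-1}(O)$ has the same projection as a point of $Y$, and hence equals that point by (2.2). So $Y$ contains a nonempty open subset of $F$ which embeds in $\mathbb R^{d-1}$, contrary to $Y\subset\mathcal B$. Thus $\dim Y\le d-2$ by Lemma 3(iii), and Lemma 3(ii) completes the proof. □

**Corollary 1.** *Let $Y$ be a tripod and $d\ge1$. The compact absolute retract $Y\times[0,1]^{d-1}$ is not homeomorphic to $F(T)$ for any Hilbert space $H$ and any contraction $T:H\to KC(H)$.*

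*Proof.* Let $o$ be the branch point of $Y$. By invariance of domain, no neighborhood of a point of $\{o\}\times(0,1)^{d-1}$ embeds in $\mathbb R^d$. These points form a set of dimension $d-1$, so Theorem 2.1 applies. □

The following example shows that $k<1$ is needed here.

**Example 1.** Let $F\subset\mathbb R^n$ be compact and star-shaped about $0$. Put
$$\rho(x)=\max_{p\in F}\,(\|p\|-\|x-p\|)^+,\qquad Tx=B(0,\rho(x)).$$
Then $T$ is nonexpansive. Moreover $x\in Tx$ exactly when $x\in[0,p]$ for some $p\in F$, so $F(T)=F$. In particular a tripod made of three segments is the fixed point set of a nonexpansive mapping.

In dimension one the question has a complete answer for contractions.

**Theorem 2.2.** *For a compact set $F\subset H$ with $\dim F=1$ the following are equivalent.*

(i) *$F=F(T)$ for a contraction $T:H\to KC(H)$.*

(ii) *$F$ is the image of a continuous injective path $\gamma:[0,1]\to H$, and there are $c>0$ and a continuous family of unit vectors $w(t)$ such that, for all $t<s$,*
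$$\min\{\langle\gamma(s)-\gamma(t),w(t)\rangle,\ \langle\gamma(s)-\gamma(t),w(s)\rangle\}\ge c\|\gamma(s)-\gamma(t)\|.\tag{2.4}$$

(iii) *$F=F(T)$ for a mapping of the form $Tx=[f_0x,f_1x]$, where $f_0,f_1:H\to H$ are contractions.*

*Proof.* Clearly (iii) implies (i).

(i)⇒(ii). By Theorem 2.1 and its proof, $F=F_1$ and $F$ embeds locally in $\mathbb R$. By Lemma 1 it is connected and locally connected, so it is a compact connected $1$-manifold, possibly with boundary. Being contractible, it is an arc. Let $\gamma$ parametrize it.

By Lemma 6 the lines $L(\gamma(t))$ are spanned by a continuous unit vector $w(t)$. By (2.1), both inner products in (2.4) have absolute value at least $c\|\gamma(s)-\gamma(t)\|$. Each therefore has constant sign on the connected set $\{(t,s):t<s\}$. The two signs agree when $\|w(s)-w(t)\|<2c$, and hence always. Replacing $w$ by $-w$ if necessary, we obtain (2.4).

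(ii)⇒(iii). Consider a parameter interval on which $w$ stays within $c/2$ of a fixed unit vector $w_0$. On it,
$$\langle\gamma(s)-\gamma(t),w_0\rangle\ge\tfrac c2\|\gamma(s)-\gamma(t)\|,\qquad(t<s).$$
Summing over partitions shows that the length of each subarc there is at most $2/c$ times its chord. We may thus parametrize $F$ by arc length on $[0,\ell]$. By compactness there is $m>0$ with
$$m|s-t|\le\|\gamma(s)-\gamma(t)\|\le|s-t|.$$
Replace $w$ by a piecewise linear function within $c/2$ of it, with Lipschitz constant $L$. Both inner products in (2.4) are then at least $b(s-t)$, where $b=cm/2$.

Put $\Lambda=(L+1)/b$ and $\lambda(t)=\exp(\Lambda t)-1$. Define Lipschitz mappings on $F$ by
$$V_0\gamma(t)=\lambda(t)w(t),\qquad V_1\gamma(t)=-\lambda(\ell-t)w(t).$$
For $t<s$ and $z=\gamma(s)-\gamma(t)$ we have
$$\begin{aligned}\langle V_0\gamma(s)-V_0\gamma(t),z\rangle&=(\lambda(s)-\lambda(t))\langle w(s),z\rangle+\lambda(t)\langle w(s)-w(t),z\rangle\\&\ge\exp(\Lambda t)(\Lambda b-L)(s-t)^2\ge\|z\|^2.\end{aligned}$$
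Reversing the arc and the sign of $w$ gives the same inequality for $V_1$. By Lemmas 4 and 2, there is $\varepsilon>0$ such that each $I-\varepsilon V_i$ extends to a contraction $f_i$ of $H$.

Let $Tx=[f_0x,f_1x]$. The set $F(T)$ consists of the unique fixed points of the contractions $(1-\theta)f_0+\theta f_1$, $0\le\theta\le1$. For
$$\theta=\frac{\lambda(t)}{\lambda(t)+\lambda(\ell-t)}$$
this fixed point is $\gamma(t)$. As $t$ runs through $[0,\ell]$, $\theta$ takes every value in $[0,1]$. Hence $F(T)=F$. □

**Corollary 2.** *A simple regular $C^1$ arc in $H$ is the fixed point set of a contraction $T:H\to KC(H)$ if and only if through each of its points passes a closed hyperplane which is transversal to the arc and meets it nowhere else.*

*Proof.* For necessity take the hyperplanes $\gamma(t)+w(t)^\perp$. Conversely, let $u(s,t)$ be the unit chord joining $\gamma(s)$ and $\gamma(t)$, oriented forward, and let $u(t,t)$ be the unit tangent. Then $u$ is continuous. For each $t$ the hypothesis gives a vector $w$ with $\langle u(s,t),w\rangle>0$ for all $s$. This condition is open in $t$ and convex in $w$. A partition of unity, normalization and compactness give (2.4). □

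For instance, every proper closed arc of a circle occurs.

**Corollary 3.** *If $H$ is infinite-dimensional, a nonempty compact set $X\subset H$ is a Hausdorff limit of fixed point sets of contractions $T:H\to KC(H)$ if and only if it is connected.*

*Proof.* Necessity follows from Lemma 1. If $X$ is connected, approximate it by the image of a piecewise linear path $\gamma$. Choose a unit vector $v$ orthogonal to this image. For every $\varepsilon>0$ the path $\gamma(t)+\varepsilon tv$ satisfies (2.4) with $w\equiv v$. □

### 2.1. Fixed point sets in the plane

From now on $H=\mathbb R^2$, and all mappings have values in $KC(\mathbb R^2)$. If $x\notin F(T)$, the direction of $x-P_{Tx}x$ is a normal of $T$ at $x$. For continuous $T$, the set of pairs $(x,e)$ with $e$ a normal at $x$ is closed. In particular, normals also exist at all boundary points of $F(T)$. Part (iii) of the next lemma is included only for completeness; compare [9].

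**Lemma 7.** *Let $T$ be $k$-Lipschitz with $k\le1$, let $F=F(T)$, and let $e$ be a normal at $x$.*

(i) *$\langle q-x,e\rangle\le k\|q-x\|$ for all $q\in F$.*

(ii) *If $x+te\in F$ with $t>0$, then $[x,x+te]\subset F$. Hence every point outside $F$ is the origin of a half-line missing $F$.*

(iii) *If $F$ is compact, it is connected.*

*Proof.* (i) Choose $y\in Tx$ with $\|q-y\|\le k\|q-x\|$, and use $\langle q-x,e\rangle\le\langle q-y,e\rangle$.

(ii) Let $z=x+se$ with $0\le s<t$. Since $Tz\subset Tx+sB$, the set $Tz$ lies in the half-plane $\{y:\langle y-z,e\rangle\le0\}$. It also meets $B(x+te,t-s)$. This ball meets the half-plane only at $z$, so $z\in Tz$.

(iii) Put $v(x)=x-P_{Tx}x$. Let $U$ be a bounded open set containing some $q\in F$, with $\partial U\cap F=\emptyset$. By (ii), the linear homotopy from $v$ to $x\mapsto x-q$ has no zero on $\partial U$. Hence $\deg(v,U,0)=1$. If $F$ were disconnected, there would be two disjoint such sets, and their union would have both degree $1$ and degree $2$. □

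We record two consequences of Definition 1.2. If $e$ is an exit at $p$ with constant $\delta$, then
$$p'+tu\notin F,\qquad(p'\in\partial F,\ \|p'-p\|<\delta,\ \|u-e\|<\delta,\ t>0),\tag{2.5}$$
$$p-te\in F,\qquad(0<t<\delta).\tag{2.6}$$
For (2.5), write $p'+tu=x+tu'$ with $x\notin F$ close to $p'$. If (2.6) failed, the half-line from $p-te$ through $p$ would miss $F$.

In Lemmas 8–10, $F$ is a nonempty compact connected set with an exit at every boundary point.

**Lemma 8.** *There is a Lipschitz mapping $e$ on $\partial F$ such that $e(p)$ is an exit at $p$ for every $p$.*

*Proof.* Let $e_1\ne e_2$ be exits at $p$. By (2.5) and (2.6), $e_2\ne-e_1$. Fix a point $p-te_1\in F$ with $t>0$. For $x\notin F$ close to $p$, this point lies outside the sector $x+\mathbb R_+e_1+\mathbb R_+e_2$, and the sides of the sector miss $F$. By connectedness the whole sector misses $F$. Thus the positive multiples of the exits at $p$ form a convex set not containing $0$.

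An exit at $p$ is also an exit at nearby boundary points. It remains to combine finitely many exits by a Lipschitz partition of unity and to normalize. □

Fix such a mapping $e$. The next lemma is the geometric core of the construction.

**Lemma 9.** *Let $Z\subset\partial F$ be compact, $q\in Z$, $Z\ne\{q\}$, and $K=\operatorname{conv}Z$. There are an extreme point $x\ne q$ of $K$ and a vector $n$ such that*
$$\langle n,e(x)\rangle>0\qquad\text{and}\qquad\langle n,y-x\rangle\le0,\quad(y\in K).$$

*Proof.* The set $X$ of extreme points of $K$ is contained in $Z$, and is closed because $K$ is planar. Suppose that the assertion fails. Then, for each $x\in X\setminus\{q\}$, the vector $e(x)$ belongs to the closed convex cone generated by $Z-x$.

It is in fact an interior point of this cone. Otherwise $Z-x$ would lie in a closed half-plane bounded by $\mathbb Re(x)$. By (2.5) it would then lie in a closed convex sector not containing $e(x)$, which is impossible.

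Thus the half-line $R_x=x+\mathbb R_+e(x)$ passes through the interior of $K$, and its line meets $K$ in a chord $[x,x^+]$. By (2.5), this chord meets $F$ only at $x$. It cuts $K$ into two closed convex pieces. Let $D_x$ be the one not containing $q$.

We claim that $D_y\subsetneq D_x$ for some $y\in X\setminus\{q\}$. Since $x^+\notin F$, the point $x^+$ lies inside an edge $[y,y']$ of $K$, with $y,y'\in X$. These two points lie strictly on opposite sides of the chord. Label them so that $y\in D_x$; then $y\ne q$.

Suppose that $R_y$ meets $[x,x^+]$ at $z$. Since $R_y$ contains neither $x$ nor $y'$, we have $z\ne x,x^+$. Write
$$x^+=z+ae(x),\qquad y=z-be(y),\qquad y'=x^++\tau(x^+-y),$$
with $a,b,\tau>0$. Then
$$y'-z=(1+\tau)a\,e(x)+\tau b\,e(y).$$
So $y'$ lies in the sector $z+\mathbb R_+e(x)+\mathbb R_+e(y)$, whereas $x$ does not. The sides of this sector miss $F$, which contradicts connectedness.

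Hence $[y,y^+]\subset D_x\setminus[x,x^+]$. The piece of $K$ opposite to $D_x$ therefore misses the line of $R_y$, and it contains $q$. It follows that $D_y\subset D_x\setminus[x,x^+]$, proving the claim.

Finally, $D_x$ depends continuously on $x\in X\setminus\{q\}$ in the Hausdorff metric. Fix $x_0\in X\setminus\{q\}$. The set of $x\in X\setminus\{q\}$ with $D_x\subset D_{x_0}$ is a closed subset of the compact set $X\cap D_{x_0}$. The area of $D_x$ attains a minimum on it, contrary to the claim. □

We now pass from this qualitative statement to uniform estimates. Building a convex function from affine pieces with rapidly changing weights is a device familiar from Afriat's construction [13].

**Lemma 10.** *There are $0<\mu\le M$ and $M$-Lipschitz mappings $V_q:\mathbb R^2\to\mathbb R^2$, $q\in\partial F$, such that $V_qq=0$ and*
$$\langle V_qx-V_qy,x-y\rangle\ge\mu\|x-y\|^2,\qquad(x,y\in\mathbb R^2),$$
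$$\langle V_qp,e(p)\rangle\ge\mu\|p-q\|,\qquad(p\in\partial F).\tag{2.7}$$

*Proof.* By compactness it suffices to construct the $V_q$, with common constants, for $q$ near a given point $q_0\in\partial F$.

**Step 1.** Let $\mathcal A$ consist of the finite sums $h=\sum_i(\ell_i^+)^2$, including $h=0$, in which each $\ell_i$ is affine with $\ell_i(q_0)<0$, and which satisfy
$$\langle\nabla h(p),e(p)\rangle>0\quad\text{whenever } p\in\partial F\text{ and }h(p)>0.$$
Each such $h$ is convex, has a Lipschitz gradient, and vanishes near $q_0$. Since $\nabla h=0$ where $h=0$, the class $\mathcal A$ is closed under addition. Let $Z$ be the set of common zeros of its members in $\partial F$. On each compact subset of $\partial F\setminus Z$, some member of $\mathcal A$ is strictly positive.

We show that $Z=\{q_0\}$. Otherwise take $K$, $x$ and $n$ from Lemma 9, with $q=q_0$. Choose $0<r<\|x-q_0\|$ such that $\langle n,e(p)\rangle>0$ on $\partial F\cap B(x,r)$. Since $x$ is extreme, there is an affine function $m$ which is positive at $x$ and negative on $\{y\in K:\|y-x\|\ge r\}$. For small $t>0$ the function
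$$\ell(y)=\langle n,y-x\rangle+t\,m(y)$$
is positive at $x$ and negative on that set, and $\langle\nabla\ell,e(p)\rangle>0$ on $\partial F\cap B(x,r)$. Hence $\ell(q_0)<0$, and the compact set
$$E=\{p\in\partial F:\ell(p)\ge0,\ \langle\nabla\ell,e(p)\rangle\le0\}$$
misses $Z$.

Take $h\in\mathcal A$ positive on $E$. For small $s>0$, the derivative of $h+s(\ell^+)^2$ along $e(p)$ is positive at every $p\in E$. At the other boundary points each of the two summands has a nonnegative derivative, which is positive wherever that summand is positive. So $h+s(\ell^+)^2\in\mathcal A$. This function is positive at $x\in Z$, a contradiction.

**Step 2.** Put $e_0=e(q_0)$. By (2.5) and continuity, there are $\delta>0$ and $\alpha\in(0,\pi/4)$ such that, for distinct $p,q\in\partial F\cap B(q_0,\delta)$,
$$\angle(q-p,e_0)\ge2\alpha,\qquad\angle(e(p),e_0)\le\alpha/2.$$
Let $W$ be the closed cone of vectors making an angle at most $\alpha$ with $-e_0$. The mapping $N=I-P_W$ is monotone and nonexpansive, and $N0=0$. Its nonzero values make an angle at most $\pi/2-\alpha$ with $e_0$. For $p,q$ as above, $\|N(p-q)\|\ge\|p-q\|\sin\alpha$, and therefore
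$$\langle N(p-q),e(p)\rangle\ge2\beta\|p-q\|,\qquad\beta=\tfrac12\sin\alpha\sin(\alpha/2).$$

By Step 1 there is $h\in\mathcal A$ which is positive on $\{p\in\partial F:\|p-q_0\|\ge\delta\}$. For $q\in\partial F\cap B(q_0,\delta)$ in an open neighborhood of $q_0$ on which $h=0$, define
$$V_qx=N(x-q)+\beta(x-q)+\Lambda\nabla h(x),\qquad(\Lambda>0).$$
These mappings vanish at $q$, are uniformly Lipschitz, and are strongly monotone with constant $\beta$. For $\|p-q_0\|\le\delta$, (2.7) holds with $\mu=\beta$. At the remaining boundary points $\langle\nabla h(p),e(p)\rangle$ has a positive lower bound, so (2.7) holds there too once $\Lambda$ is large, independently of $q$. □

A convex body is called *smooth* if it has nonempty interior and a single supporting line at each boundary point.

**Theorem 2.3.** *For a nonempty compact set $F\subset\mathbb R^2$ the following are equivalent.*

(i) *$F=\{x:\operatorname{dist}(x,Sx)\le\rho\}$ for some $\rho>0$ and some contraction $S:\mathbb R^2\to KC(\mathbb R^2)$.*

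(ii) *$F=F(T)$ for a contraction $T$ whose values are smooth convex bodies.*

(iii) *$F$ is connected and has an exit at every boundary point.*

*Proof.* (i)⇒(ii). Take $Tx=Sx+\rho B$.

(ii)⇒(iii). The set $F$ is connected by Lemma 1. At $p\in\partial F$ there is a normal $e$, and it is unique because $p\in Tp$ and $Tp$ is smooth. By closedness, all normals $e'$ at points near $p$ are near $e$. Thus $\langle u,e'\rangle>k\|u\|$ for all such $e'$ and all $u$ near $e$, where $k<1$ is the constant of $T$. By Lemma 7(i), $e$ is an exit.

(iii)⇒(i). Let $L>0$ be a Lipschitz constant of the mapping $e$ of Lemma 8. With the notation of Lemma 10 put $\lambda=\mu M^{-2}$, $\rho=\lambda\mu/L$ and $f_q=I-\lambda V_q$. By Lemma 4 the $f_q$ are contractions with a common constant $k<1$, and $f_qq=q$. Hence
$$Sx=\overline{\operatorname{conv}}\{f_qx-\rho e(q):q\in\partial F\},\qquad Tx=Sx+\rho B$$
define $k$-Lipschitz mappings with compact convex values. We must show that $F(T)=F$.

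For $q\in\partial F$ we have $q=f_qq\in Tq$, so $\partial F\subset F(T)$. Every half-line starting in $F$ meets $\partial F$. Lemma 7(ii) therefore gives $F\subset F(T)$.

For $p,q\in\partial F$ and $b\in B$, (2.7) yields
$$\langle f_qp-\rho e(q)+\rho b-p,\,e(p)\rangle\le-\lambda\mu\|p-q\|+\rho\|e(p)-e(q)\|\le0.$$
So $e(p)$ is a normal of $T$ at $p$.

Suppose that points $x_n\in F(T)\setminus F$ converge to some $p\in\partial F$. By (2.6), choose $t>0$ such that $z=p-te(p)\in F$ and
$$\langle e(p'),e(p)\rangle>\tfrac{1+k}2,\qquad(p'\in\partial F\cap B(p,2t)).$$
The segment $[z,x_n]$ contains a point $p_n\in\partial F$, and the direction of $x_n-p_n$ tends to $e(p)$. For large $n$ we obtain
$$\langle x_n-p_n,e(p_n)\rangle>k\|x_n-p_n\|,$$
contrary to Lemma 7(i). Thus $F$ is open, as well as closed, in the connected set $F(T)$. Hence $F=F(T)$. □

### 2.2. Application

For regular sets, no smoothness of the values has to be assumed. Call a half-line with origin $p\in\partial F$ *free* if it meets $F$ only at $p$. Suppose that a free half-line has direction $e$, and that near $p$ the set $F$ is the region under a Lipschitz graph when $e$ points upward. Then $e$ is an exit. Indeed, the graph condition gives what Definition 1.2 requires inside a small disc about $p$, and compactness gives it outside that disc.

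**Corollary 4.** *A closed region bounded by a regular $C^1$ Jordan curve is the fixed point set of a contraction $T:\mathbb R^2\to KC(\mathbb R^2)$ if and only if every boundary point is the origin of a free half-line which is not tangent to the curve.*

*Proof.* For necessity, Lemma 7(i) provides an open cone of free half-lines at each boundary point. Sufficiency follows from the preceding observation and Theorem 2.3. □

Condition (iii) in the next result is the notion of weak external visibility from computational geometry [14], in the form which excludes grazing half-lines.

**Corollary 5.** *Let $F$ be the closed region bounded by a simple polygon. The following are equivalent.*

(i) *$F=F(T)$ for a nonexpansive $T:\mathbb R^2\to KC(\mathbb R^2)$.*

(ii) *$F=F(T)$ for a contraction $T:\mathbb R^2\to KC(\mathbb R^2)$.*

(iii) *Every boundary point of $F$ is the origin of a free half-line.*

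*Proof.* Clearly (ii) implies (i).

(i)⇒(iii). Let $p\in\partial F$. Choose $x_n\notin F$ with $x_n\to p$, and normals $e_n$ at $x_n$ converging to some $e$. By Lemma 7(ii), the half-line $R=p+\mathbb R_+e$ meets $F$ in a segment $[p,q]$. It misses the interior of $F$, since it is a limit of half-lines missing $F$. If $q=p$, then $R$ is free.

Otherwise $[p,q]$ lies in an edge, and $q$ is a convex vertex. Near each point of $R\setminus\{p\}$, the set $F$ then has no point strictly on the outer side of that edge. Near $p$, it is a sector with one side along $R$. By compactness, a small rotation of $R$ about $p$ toward the outer side is free.

(iii)⇒(ii). By Theorem 2.3 and the observation above, it suffices to find at each $p\in\partial F$ a free half-line pointing strictly to the outer side of every edge through $p$. Any free half-line does so unless $p$ is a convex vertex.

Suppose that $p$ is a convex vertex and that its free half-line $R$ fails this requirement for one edge. Choose coordinates in which $p=0$, that edge lies on the negative horizontal axis, and $F$ near $0$ is the sector of polar angles $[-\pi,-\omega]$, with $0<\omega<\pi$. The polar angle of $R$ lies in $(-\omega,0]$. A point $p'$ inside that edge has a free half-line $R'$, whose direction has polar angle $\theta\in(0,\pi)$.

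The simple curve $R'\cup[p',0]\cup R$ divides the plane into two regions and misses the connected interior of $F$. Take a half-line from $0$ with polar angle in $(0,\min\{\theta,\pi-\omega\})$. It meets this curve only at $0$, and starts into the region not containing the interior of $F$. It is therefore free, and it points to the outer side of both edges. □

For arbitrary compact sets we obtain the counterpart of the fact that a closed convex set is one whose complement is a union of half-planes.

**Corollary 6.** *For a nonempty compact set $F\subset\mathbb R^2$ the following are equivalent.*

(i) *For each $\varepsilon>0$ there is a nonexpansive $T:\mathbb R^2\to KC(\mathbb R^2)$ with $F\subset F(T)\subset F+\varepsilon B$.*

(ii) *The same holds with a contraction $T$.*

(iii) *$F$ is connected and $\mathbb R^2\setminus F$ is a union of half-lines.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Lemma 7.

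Assume (iii). Each $x\notin F$ lies in an open sector of angle less than $\pi$ whose closure misses $F$. Let $Q$ be a closed square containing $F+\varepsilon B$ in its interior. Cover $\{x\in Q:\operatorname{dist}(x,F)\ge\varepsilon\}$ by finitely many such sectors $\Gamma_j$. After a small perturbation their sides are in general position. Then $Q\setminus\bigcup_j\Gamma_j$ is a compact polygonal surface with boundary, contained in $F+\varepsilon B$.

Let $G$ be its component containing $F$. The complement of $G$ is connected, because every sector reaches the exterior of $Q$ and every other component touches a sector. So $G$ is bounded by a simple polygon. Each point of $\partial G$ lies on the boundary of some $\Gamma_j$, and the half-line from it in the direction of the bisector of $\Gamma_j$ is free. Corollary 5 gives a contraction with fixed point set $G$. □

We close with an example showing that the enlargement in Corollary 6 cannot be omitted.

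**Example 2.** Let $F$ be the polygonal arc with successive vertices
$$(1,0),\qquad(0,0),\qquad(0,1),\qquad(2,0).$$
It is the boundary of a triangle with the open segment $J=(1,2)\times\{0\}$ removed. Each point inside the triangle is the origin of a half-line leaving through $J$, so $F$ satisfies condition (iii) of Corollary 6.

Suppose that $F=F(T)$ with $T:\mathbb R^2\to KC(\mathbb R^2)$ nonexpansive. By Lemma 7(ii), normals at the points $(\frac12,\frac1n)$, $n\ge2$, point toward $J$, and hence converge to $e=(1,0)$. So $e$ is a normal at $(\frac12,0)$. The corresponding half-line contains $(2,0)\in F$, and Lemma 7(ii) forces $J\subset F$. Thus no such $T$ exists.
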